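# An augmented weighted Tchebycheff method with an arbitrarily large augmentation parameter for integer-valued multicriteria optimization problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Augmented weighted Tchebycheff norm; Discrete multicriteria optimization; Reference points; Number of scalarizations

**Abstract.** The augmentation parameter $\rho$ of the augmented weighted Tchebycheff norm should be large for numerical reasons, but a large value can hide nondominated points. Dächert, Gorski and Klamroth determined the limit on $\rho$ for bicriteria problems with a prescribed reference point. For integer objectives of range $R$, this limit is of order $1/R$.

We consider integer-valued problems with a fixed number $k\ge2$ of criteria, whose $N$ nondominated points lie in $\{0,\dots,R\}^k$. We first compute the exact limit on $\rho$ over all reference points below the box to be searched. We then show that with freely placed reference points, every $\rho>0$ yields the complete nondominated set, using

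$$O\big(t^{k-1}+Nt^{k-2}+N^{\lfloor k/2\rfloor}t^{\,k\bmod 2}\big),\qquad t=\Theta(1+\min\{\rho,1\}R),$$

subproblems. For $N\le R+1$, this is optimal in the worst case among methods that access the problem only by minimizing such norms, with parameter at least $\rho$ and without added constraints. For two criteria and any $m\ge1$, the value $\rho=m/R$ can be used with $2N+O(m)$ subproblems.

## 1. Introduction

Minimizing a weighted $l_\infty$-distance to a reference point is a standard way to compute nondominated points of non-convex and discrete problems. Steuer and Choo [13] added an $l_1$-term with a factor $\rho>0$ in order to exclude points that are only weakly nondominated.

The choice of $\rho$ involves a conflict, see Ralphs et al. [12]. If $\rho$ falls below the tolerance of the solver, the added term no longer serves its purpose. If $\rho$ is large, the level sets become too blunt to reach the corners of the region to be searched.

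Dächert, Gorski and Klamroth [6] quantified this conflict for two integer-valued criteria. Suppose that two nondominated points span a box with side lengths $x_1\ge x_2\ge2$, $x_1>2$, and that its lower corner is the reference point. Their main result [6, Theorems 2.10 and 2.11, Table 1] identifies

$$\rho_{\mathrm{DGK}}=\frac{1}{x_1+x_2-3-x_2/x_1}\tag{1}$$

as the limit up to which one subproblem is guaranteed to find a point inside the box if there is one. This value tends to zero as the objective ranges grow, so it eventually falls below any fixed tolerance.

In this paper the reference point is treated as a further parameter. We show that the limit on $\rho$ can then be removed for any number of criteria, and we determine the cost of doing so in terms of the number of subproblems.

### 1.1. Terminology and definitions

We work in the outcome space and consider the problem

$$\min\ z=(z_1,\dots,z_k)^\top\quad\text{s.t.}\quad z\in Z,$$

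where $k\ge2$ and $Z\subset\mathbb Z^k$ is finite and nonempty. Inequalities between vectors are meant componentwise. We write $e_i$ for the $i$-th unit vector and $\mathbf 1$ for the all-ones vector.

A point $y\in Z$ is *nondominated* if no other $z\in Z$ satisfies $z\le y$. The set of these points is $Z_E$, and $N:=|Z_E|$. For every $z\in Z$ there is some $y\in Z_E$ with $y\le z$. The componentwise minimum of $Z$ is the *ideal point*.

Except in Section 2.2, we assume that an integer $R\ge1$ is known such that

$$Z_E\subseteq\Omega:=\{0,\dots,R\}^k .$$

For $A\subseteq\Omega$, let $D(A):=\{z\in\Omega: y\le z\text{ for some }y\in A\}$. We call $D:=D(Z_E)$ the *dominated region* and $S:=\Omega\setminus D$ the *final search region*. Within $\Omega$, the set $D$ is closed upwards and $S$ is closed downwards. For $p\in S$, let

$$I(p):=\{i: p+e_i\in D\}.$$

The *boundary* of $S$ is $\partial S:=\{p\in S: I(p)\ne\emptyset\}$.

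All constants in $O(\cdot)$ and $\Theta(\cdot)$ depend on $k$ only.

### 1.2. Literature review

The closest earlier work is [6], whose parameters are used in a box algorithm with $2N-1$ subproblems based on [12]. Dächert [5] extends the adaptive parameter choice to more than two criteria and also treats a generalized augmented norm. Holzmann and Smith [9] generate the nondominated set for any number of criteria with a modified norm, again using a sufficiently small augmentation coefficient. In these approaches the augmentation is fitted to the region to be searched. Here $\rho$ is prescribed, and the regions are fitted to it. A recent use of the scalarization within branch and bound is described by Bauß and Stiglmayr [3].

If upper bounds on the objectives may be added as constraints, any strongly increasing objective function can be used and no limit on $\rho$ arises, see Chalmet et al. [4] and Klamroth et al. [11]. The bound (1) and our results concern subproblems without such constraints.

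The number of subproblems in box algorithms is governed by the number of *local upper bounds* of the search region. Dächert and Klamroth [7] prove a linear bound for $k=3$. Klamroth et al. [11] obtain $O(N^{\lfloor k/2\rfloor})$ in general, building on Kaplan et al. [10].

We use several known ideas. Steering a search by reference points goes back to Wierzbicki [14], see also Alves and Clímaco [2]. Our algorithm combines a quadtree-type subdivision [8] with the generic method of [11], which is applied within each cell. The worst-case instances in Section 3.3 adapt the standard product of planar staircases, cf. [10]. Comparing methods for each nondominated set separately is in the spirit of instance optimality [1].

### 1.3. Goals and outline

We improve on (1) in three steps.

1. For a box with side lengths $x_1,\dots,x_k\ge2$, the exact limit on $\rho$ over all weights and all reference points below the box is $1/\big((k-1)\sum_i x_i-k^2\big)$ (Theorem 2.1). For $k=2$ and $x_1\neq x_2$, this is larger than (1), but of the same order.
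2. With unrestricted reference points, every $\rho>0$ can be used to generate $Z_E$. The subproblems only need to be solved with absolute error less than $\rho$ (Theorem 2.5).
3. Among methods that use only the unconstrained norm subproblems of Section 2.1, our number of subproblems has the optimal worst-case order for all $\rho$ and all $N\le R+1$ (Theorem 3.8). If $k=2$, or if no two nondominated points differ by exactly one in some objective, it is even optimal for each given nondominated set. This holds in the worst case over the dominated points, up to a constant factor and an additive logarithmic term (Theorems 3.2 and 3.6).

Section 2 derives the parameters and the algorithm. Section 3 contains the upper and lower bounds on the number of subproblems, and Section 4 concludes.

## 2. Parameters and reference points of the augmented weighted Tchebycheff norm

### 2.1. Norm-based scalarization methods

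For weights $w\ge0$ with $\sum_iw_i=1$ and for $\rho>0$, the *augmented weighted Tchebycheff norm* is

$$\|v\|^w_\rho:=\max_i w_i|v_i|+\rho\sum_i|v_i| .$$

A *subproblem* with norm $g$ and reference point $s\in\mathbb R^k$ is

$$\min\ g(z-s)\quad\text{s.t.}\quad z\in Z.\tag{2}$$

The point $s$ need not lie below $Z$. As with the local ideal points used in [6], the absolute values must therefore be kept. They can be linearized as in [6, formulation (24)].

Our lower bounds hold for a larger class of norms. A norm $g$ is *absolute* if $g(v)$ depends only on $|v|:=(|v_1|,\dots,|v_k|)^\top$. By convexity, such a norm is monotone: $|v|\le|v'|$ implies $g(v)\le g(v')$. We call an absolute norm *$\rho$-admissible* if

$$g(v+e_i)\le g\big(v+(1+1/\rho)e_j\big)\qquad\text{for all }v\ge0\text{ and }i\ne j.\tag{3}$$

Every norm $g=\|\cdot\|^w_{\rho'}$ with $\rho'\ge\rho$ is $\rho$-admissible. Indeed, the left-hand side of (3) is at most $g(v)+1+\rho'$, and the right-hand side is at least $g(v)+\rho'+\rho'/\rho$. Likewise, the norm $\max_iw_i|v_i|+\sum_i\rho_i|v_i|$ with individual parameters $\rho_i>0$ is $\rho$-admissible if $w_i+\rho_i\le(1+1/\rho)\rho_j$ for all $i\neq j$.

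A *$\rho$-method* is a deterministic algorithm that knows $k$, $R$ and $\rho$, and accesses $Z$ only through subproblems (2). It may choose the reference points and the $\rho$-admissible norms adaptively, and it receives one optimal point per subproblem. The method is *complete* if it returns $Z_E$ for every $Z$ with $Z_E\subseteq\Omega$, however ties are broken.

### 2.2. Reference points below the box

Let $x_1,\dots,x_k\ge2$ be integers, and put $z^i:=x_ie_i$ and $\bar z:=(x_1-1,\dots,x_k-1)^\top$. For $s\le0$, consider the condition

$$\|z^i-s\|^w_\rho>\|\bar z-s\|^w_\rho,\qquad i=1,\dots,k.\tag{4}$$

For $k=2$ and $s=0$, this is condition (8) of [6]. Every integer point $z\ge0$ satisfies either $z\le\bar z$ or $z\ge z^i$ for some $i$. Hence, if all feasible points are non-negative, (4) guarantees that the subproblem returns a point $z\le\bar z$ whenever such a point is feasible.

**Theorem 2.1.** *Let $x_1,\dots,x_k\ge2$, $\rho>0$ and $d:=(k-1)\sum_ix_i-k^2$. Weights $w$ and a reference point $s\le0$ satisfying (4) exist if and only if $\rho d<1$.*

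**Proof.** Let $d_i:=\sum_j\bar z_j-x_i$. Then $d_i\ge0$ and $\sum_id_i=d$. For $s\le 0$ we have $0\le z^i-s\le\bar z-s+e_i$, and therefore

$$\|z^i-s\|^w_\rho-\|\bar z-s\|^w_\rho\le w_i-\rho d_i.\tag{5}$$

If (4) holds, summing (5) over $i$ gives $1-\rho d>0$.

Conversely, let $\rho d<1$, and choose weights $w_i>\rho d_i$ with sum one. Put $\lambda:=\max_iw_i\bar z_i$ and $s_i:=\bar z_i-\lambda/w_i\le0$. The maximum term of the norm equals $\lambda$ at $\bar z-s$ and $\lambda+w_i$ at $z^i-s$. Thus (5) holds with equality, which proves (4). □

For $k=2$ the limit is $1/(x_1+x_2-4)$, which exceeds (1) whenever $x_1>x_2$. For the example $(x_1,x_2)=(5,3)$ of [6], it is $1/4$ instead of $5/22$. If $x_2\ge3$, the larger value can also be used when feasible points with negative coordinates exist, as happens in the course of a box algorithm.

**Corollary 2.2.** *Let $k=2$ and $x_1\ge x_2\ge3$, and let $z^1,z^2\in Z_E$. Choose*

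$$0<\rho<\frac1{x_1+x_2-4},\qquad w=\frac{(x_2-2,\ x_1-2)^\top}{x_1+x_2-4},\qquad s=\Big(-\frac{x_1-x_2}{x_2-2},\ 0\Big)^\top .$$

*If some feasible point satisfies $z\le\bar z$, then every minimizer of $\|z-s\|^w_\rho$ over $Z$ is nondominated and satisfies $z\le\bar z$.*

**Proof.** These parameters have the form used in the preceding proof, so (4) holds. Feasible points $z\le\bar z$ are non-negative, since they do not dominate $z^1$ or $z^2$. Their distance from $s$ is thus at most that of $\bar z$.

Now let $z\not\le\bar z$ be feasible. If $z_1\ge x_1$, then $z$ is at least as far from $s$ as $z^1$. If $z\ge z^2$, it is at least as far as $z^2$. Otherwise $z_1<0$, and hence $z_2\ge x_2+1$. In this case

$$\|z-s\|^w_\rho-\|\bar z-s\|^w_\rho\ge 2w_2-\rho(x_1-3-s_1)>0,$$

because $w_2>\rho(x_1-2)$ and $-s_1\le x_1-3$.

So every minimizer lies between $0$ and $\bar z$, as would any feasible point dominating it. The objective is strictly increasing in each coordinate on this set, which proves nondominance. □

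Theorem 2.1 also describes an obstacle that cannot be overcome by solving more subproblems of the same kind. Let $Z=\{z^1,\dots,z^k,\bar z\}$. All its points are nondominated, and its ideal point is $0$. If $\rho d\ge1$, then for all weights and all $s\le0$ some $z^i$ is optimal, so $\bar z$ may never be returned. To go beyond $\rho=O(1/R)$, we need reference points that are not below the ideal point.

### 2.3. Parameters guaranteeing completeness

From now on, $\rho>0$ is arbitrary and fixed. Define

$$L:=1+\Big\lfloor\frac{1}{k(k-1)\rho}\Big\rfloor,\qquad t:=1+\Big\lfloor\frac RL\Big\rfloor .\tag{6}$$

Then $t\le1+k(k-1)\rho R$ and $t=\Theta(1+\min\{\rho,1\}R)$.

We use equal weights throughout, that is, the norm

$$\|v\|:=\tfrac1k\|v\|_\infty+\rho\|v\|_1 .$$

Let $P(s)$ denote subproblem (2) with this norm. An *answer* to $P(s)$ is any feasible point whose value exceeds the optimal value by less than $\rho$.

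The algorithm is based on two tests. The first is exact, but applies only to a cube of side length $L$.

**Lemma 2.3.** *Let $p\in\Omega$ and $s:=p-(L-1)\mathbf 1$. Suppose that every $y\in Z_E$ with $y\le p$ satisfies $y\ge s$, and let $z$ be an answer to $P(s)$. If $z\le p$, then $z\in Z_E$. Otherwise, $p\in S$.*

**Proof.** Let $z\le p$, and choose $y\in Z_E$ with $y\le z$. Then $s\le y\le z$. If $y\ne z$, integrality gives $\|y-s\|\le\|z-s\|-\rho$, which is impossible for an answer $z$.

Now let $z\not\le p$. Then $z_i-s_i\ge L$ for some $i$, and by (6),

$$\|z-s\|-\|p-s\|\ge L\big(\tfrac1k+\rho\big)-(L-1)\big(\tfrac1k+k\rho\big)=\rho+\tfrac1k-(k-1)(L-1)\rho\ge\rho .$$

A point $y\in Z_E$ with $y\le p$ would satisfy $s\le y\le p$, and hence $\|y-s\|\le\|p-s\|\le\|z-s\|-\rho$. So no such point exists. □

The second test is coarse, but applies to cubes of any size. Write $C(a,\ell):=a+\{0,\dots,\ell-1\}^k$.

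**Lemma 2.4.** *If $C(a,\ell)$ contains a feasible point, then every answer $z$ to $P(a)$ satisfies $\|z-a\|_\infty<k\ell$.*

**Proof.** Comparing $z$ with a feasible point of the cube gives

$$\big(\tfrac1k+\rho\big)\|z-a\|_\infty\le\|z-a\|<\big(\tfrac1k+k\rho\big)(\ell-1)+\rho\le\big(\tfrac1k+\rho\big)k\ell .\qquad\square$$

### 2.4. Algorithmic framework

The nonempty sets $C(a,L)\cap\Omega$ with $a\in L\mathbb Z^k$ are called *cells*. There are $t^k$ of them. Algorithm 1 uses Lemma 2.4 to discard large groups of cells and Lemma 2.3 to search the remaining ones. The order of the search ensures that the hypothesis of Lemma 2.3 holds. Let $h:=\lceil\log_2t\rceil$, so that $\Omega\subseteq C(0,2^hL)$.

**Algorithm 1.** Generating the nondominated set with a prescribed $\rho$.

**Input:** $k$, $R$, $\rho$ and a solver for $P(\cdot)$.
**Output:** The list $ND$ of all nondominated points.

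Set $ND:=\emptyset$, call SEARCH$(0,2^hL)$ and return $ND$. The procedure SEARCH$(a,\ell)$ consists of the following steps.

1. If $a\notin\Omega$ or $a\in D(ND)$, end the call.
2. If $\ell>L$, compute an answer $z$ to $P(a)$. If $\|z-a\|_\infty<k\ell$, *split* the cube: call SEARCH$(a+\frac\ell2b,\frac\ell2)$ for all $b\in\{0,1\}^k$ in increasing lexicographic order.
3. If $\ell=L$, let $Q:=C(a,L)\cap\Omega$. While $Q\setminus D(ND)$ has an unmarked maximal element $p$:
   - compute an answer $z$ to $P(p-(L-1)\mathbf 1)$;
   - if $z\le p$, add $z$ to $ND$, and otherwise mark $p$.

Answers obtained in Step 2, and answers rejected in Step 3, may be dominated. They are never stored.

**Theorem 2.5.** *Let $Z_E\subseteq\Omega$. For every $\rho>0$, Algorithm 1 terminates and returns $Z_E$, provided that each subproblem is solved with absolute error less than $\rho$.*

**Proof.** We prove the following by induction along the run.

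- (A) At all times, $ND\subseteq Z_E$ and all marked points belong to $S$.
- (B) When SEARCH$(a,\ell)$ ends, $Z_E\cap C(a,\ell)\subseteq ND$.
- (C) When SEARCH$(a,\ell)$ begins, $ND$ contains every $y\in Z_E\setminus C(a,\ell)$ with $y\le a+(\ell-1)\mathbf 1$.

For (C), consider the smallest ancestor of $C(a,\ell)$ in the recursion that contains $y$. The point $y$ and the cube $C(a,\ell)$ lie in different children of this ancestor, with indices $b'$ and $b$, respectively. Since $y$ is below a point of $C(a,\ell)$, we have $b'\le b$. The call for $b'$ has therefore ended, and (B) applies to it.

For (A), let $p$ be selected in Step 3, and let $y\in Z_E$ with $y\le p$. Since $p\notin D(ND)$, we have $y\notin ND$. By (C), it follows that $y\in Q$, and hence $y\ge a\ge p-(L-1)\mathbf 1$. Thus Lemma 2.3 applies. Each pass of the loop adds a new nondominated point or marks a new point of $S$. In particular, the loop terminates.

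For (B), consider the ways in which a call can end. If $a\notin\Omega$, the cube misses $\Omega$. If $y\le a$ for some $y\in ND$, the cube contains no nondominated point other than possibly $y$. In Step 2, either the cube contains no feasible point by Lemma 2.4, or (B) holds for all its children. After Step 3, all maximal elements of $Q\setminus D(ND)$ are marked, so $Q\setminus D(ND)\subseteq S$. Hence $Z_E\cap Q\subseteq Z_E\cap D(ND)=ND$.

Statements (A) and (B) for the initial call prove the theorem. □

## 3. Number of subproblems

Both the upper and the lower bound are expressed in terms of one set. Let

$$T:=\{v\in\{0,\dots,R\}: v\equiv-1 \ (\mathrm{mod}\ L)\}\cup\{R\}$$

be the set of the $t$ coordinate values at which a cell ends. The set of *corners* is

$$\Gamma:=\{p\in\partial S:\ p_j\in T\text{ for all }j\notin I(p)\}.$$

It depends only on $Z_E$, $R$ and $\rho$. If $Q$ is a cell, a point $p\in S\cap Q$ is maximal in $S\cap Q$ if and only if $p_j\in T$ for all $j\notin I(p)$. Thus every maximal point of $S\cap Q$ is a corner or the largest point of $Q$.

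### 3.1. Upper bound

Call two cells *adjacent* if their smallest points differ by at most $L$ in each coordinate. Let $\beta$ be the number of cells that meet $\partial S$.

**Lemma 3.1.** *The cells meeting $\partial S$ are connected under adjacency, and $\beta\le\min\{|\Gamma|,\,kt^{k-1}\}$.*

**Proof.** Assume that $\partial S\ne\emptyset$, so that $0\in S$. Consider the lattice paths from $0$ to $R\mathbf 1\in D$ with steps $e_1,\dots,e_k$. Each path has a last point in $S$, and the points arising in this way are exactly those of $\partial S$.

Any two paths are related by a sequence of swaps of consecutive steps. A swap replaces the middle point of a subpath $u,\ u+e_i,\ u+e_i+e_j$ by $u+e_j$. It can change the last point in $S$ only if $u\in S$ and $u+e_i+e_j\in D$. In that case, the old and the new last point have $l_\infty$-distance at most one. This proves connectivity.

Now let $p\in\partial S$ lie in the cell $Q$, and let $i\in I(p)$. A maximal point $q\ge p$ of $S\cap Q$ satisfies $q_i=p_i$, so $i\in I(q)$ and $q\in\Gamma$. Hence $\beta\le|\Gamma|$.

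Finally, all cells that follow $Q$ in direction $\mathbf 1$ lie above $p+e_i$ and are contained in $D$. So each diagonal of cells contains at most one cell meeting $\partial S$. There are at most $kt^{k-1}$ diagonals. □

**Theorem 3.2.** *Algorithm 1 solves at most $N+|\Gamma|+O(\beta+\log 2t)$ subproblems. This number is $O(N+|\Gamma|+\log t)$. For $k=2$, it is at most $2N+O(1+\rho R)$.*

**Proof.** Exactly $N$ subproblems add a point to $ND$. A point marked in the cell $Q$ belongs to $S$ and is maximal in a superset of $S\cap Q$. It is therefore a corner or the largest point of $Q$. Consequently, the number of subproblems is at most $N+|\Gamma|$ plus the number of calls. Each split creates $2^k$ calls, so it remains to count the splits.

Suppose that $C(a,\ell)$ is split and $a\ne0$. We claim that $\partial S$ contains a point at $l_\infty$-distance less than $k\ell$ from $a$.

- If $a\in D$, take $y\in Z_E$ with $y\le a$. Since the call passed Step 1, (C) gives $y\in C(a,\ell)$, and so $a=y$. Then $a-e_i\in\partial S$ for any $i$ with $a_i>0$.
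- If $a\in S$, take $y\in Z_E$ below the answer computed in Step 2. The componentwise maximum of $a$ and $y$ lies in $D$ and has distance less than $k\ell$ from $a$. A monotone lattice path from $a$ to this point meets $\partial S$.

By Lemma 3.1, traversing a spanning tree yields a sequence of at most $2\beta$ cells that covers $\partial S$ and in which consecutive cells are adjacent. Cut it into at most $1+2\beta L/\ell$ pieces of at most $\ell/L$ consecutive cells. Each piece has $l_\infty$-diameter less than $\ell$. Hence at most $(2k+1)^k$ points of $\ell\mathbb Z^k$ have distance less than $k\ell$ from it. Summing over $\ell=2L,4L,\dots,2^hL$, and including the cubes with $a=0$, we obtain at most

$$h+(2k+1)^k(h+2\beta)$$

splits. This proves the first bound, and the second follows from $\beta\le|\Gamma|$.

Let $k=2$. A line in direction $e_i$ contains at most one point $p\in S$ with $i\in I(p)$. So at most $2t$ corners have $|I(p)|=1$. At most $N$ corners have $|I(p)|=2$, since for these $p_1+1$ is the first coordinate of a nondominated point. Thus $|\Gamma|\le N+2t$, while $\beta\le2t$ and $t\le1+2\rho R$. □

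### 3.2. Lower bound

Fix a nondominated set $Z_E\subseteq\Omega$. We consider the instance $Z=D$, which has this nondominated set. An *empty ball* is a set

$$B=\{z\in\Omega: g(z-s)<\alpha\}\qquad\text{with } B\cap D=\emptyset,$$

where $g$ is $\rho$-admissible, $s\in\mathbb R^k$ and $\alpha\ge0$.

**Lemma 3.3.** *If a complete $\rho$-method solves $m$ subproblems on the instance $D$, then $m\ge N$, and $S$ is covered by $m$ empty balls.*

**Proof.** We have $m\ge1$, since more than one nondominated set is possible. If some $y\in Z_E$ were never returned, the same run would be possible on the instance $D\setminus\{y\}$, where its output is wrong. Hence $m\ge N$.

Each subproblem defines an empty ball, with $\alpha$ equal to its optimal value. If $p\in S$ were in none of these balls, the same run would be possible on $D\cup\{p\}$. It would then miss the nondominated point $p$. □

We now select a fixed fraction of the corners, with the aim that an empty ball contains only few of them. Put $K:=k^2L$. By (6), $K\ge1+1/\rho$. Call a corner $q$ *deep* if, for every $j\notin I(q)$ with $q_j<R$, there is an $i\in I(q)$ such that

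$$q+e_i-Ke_j\in D.\tag{7}$$

**Lemma 3.4.** *At least $|\Gamma|/(k^2+1)^k$ corners are deep.*

**Proof.** Given $p\in\Gamma$, start with $q:=p$ and treat each index $j\notin I(p)$ once. Increase $q_j$ by one as long as $q$ stays in $S$, but at most $K$ times. If this stops early, then $q_j=R$ or $q+e_j\in D$. The latter property persists when other coordinates are increased.

The final point satisfies $I(q)\supseteq I(p)\neq\emptyset$. If $j\notin I(q)$ and $q_j<R$, then $q_j=p_j+K$. This value lies in $T$, because $p_j\in T\setminus\{R\}$ and $L$ divides $K$. Moreover, $q+e_i-Ke_j\ge p+e_i$ for $i\in I(p)$, which gives (7). So $q$ is a deep corner.

Given $q$, each $p_j$ is either $q_j$ or one of at most $k^2$ elements of $T\cap[q_j-K,q_j)$. Hence at most $(k^2+1)^k$ corners lead to the same $q$. □

We call $Z_E$ *spaced* if $|y_i-y'_i|\ne1$ for all $y,y'\in Z_E$ and all $i$. Equal values are allowed.

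**Lemma 3.5.** *An empty ball contains at most $(3k^2+3)^k$ deep corners $q$ with $|I(q)|=1$. If $Z_E$ is spaced, it contains at most $(3k^2+3)^k$ deep corners in total.*

**Proof.** Let $B$ be an empty ball given by $g$, $s$ and $\alpha$, and let $q\in B$ be a deep corner.

*Coordinates in $I(q)$.* For $i\in I(q)$ we have $q+e_i\notin B$. Monotonicity of $g$ implies $|q_i+1-s_i|>|q_i-s_i|$, that is, $q_i>s_i-\frac12$. Hence either $q_i\ge s_i$, or $q_i$ is the unique integer in $(s_i-\frac12,s_i)$.

*Coordinates outside $I(q)$.* Let $j\notin I(q)$. We claim that $|q_j-s_j|<K$ or $q_j>R-K$. Suppose not, and let $i$ be as in (7). Obtain $\tilde q$ from $q$ by moving the $j$-th coordinate by $K$ towards $s_j$. Then $\tilde q+e_i\in D$. For a downward move this is (7). For an upward move it follows from $q+e_i\in D$ and $q_j+K\le R$. With $v:=|\tilde q-s|$, monotonicity and (3) give

$$g(\tilde q+e_i-s)\le g(v+e_i)\le g(v+Ke_j)=g(q-s)<\alpha ,$$

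which contradicts $B\cap D=\emptyset$. Since $q_j\in T$, the claim leaves at most $3k^2+1$ values for $q_j$.

*Classes.* Classify the deep corners in $B$ by the set $I=I(q)$, the values $q_j$ for $j\notin I$, and the set $I^+:=\{i\in I:q_i\ge s_i\}$. There are at most $(3k^2+3)^k$ classes, and members of a class agree outside $I^+$. It suffices to show that a class has at most one member if $|I|=1$ or if $Z_E$ is spaced.

Suppose that $q\ne q'$ are in the same class, and let $\delta:=\|q'-q\|_\infty\ge1$. Exchanging the two points if necessary, we have $q'_i-q_i=\delta$ for some $i\in I^+$. Put

$$r:=q+\frac{q'-q}{\delta},\qquad z:=(\lfloor r_1\rfloor,\dots,\lfloor r_k\rfloor)^\top\in\Omega .$$

By convexity, $g(r-s)<\alpha$. For $l\notin I^+$ we have $z_l=r_l$. For $l\in I^+$ we have $s_l\le\min\{q_l,q'_l\}\le z_l\le r_l$. Hence $z\in B$. Furthermore,

$$z_i=q_i+1,\qquad z_l\ge q_l-1\quad(l\in I\setminus\{i\}),\qquad z_l=q_l\quad(l\notin I).\tag{8}$$

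Choose $y\in Z_E$ with $y\le q+e_i$. If $|I|=1$, then (8) gives $y\le z$. Otherwise $Z_E$ is spaced. For each $l\in I\setminus\{i\}$, some nondominated point has $l$-th coordinate $q_l+1$, because $q\in S$ and $q+e_l\in D$. Therefore $y_l\ne q_l$, and so $y_l\le q_l-1$. Again (8) gives $y\le z$. In both cases $z\in B\cap D$, a contradiction. □

**Theorem 3.6.** *Let $k=2$, or let $Z_E$ be spaced. On the instance $D(Z_E)$, every complete $\rho$-method solves at least $c_k(N+|\Gamma|)$ subproblems, where $c_k>0$ depends only on $k$.*

**Proof.** Let $m$ be the number of subproblems. By Lemmas 3.3 and 3.5, there are at most $(3k^2+3)^km+N$ deep corners. The term $N$ accounts for the corners with $|I(q)|=2$ when $k=2$, see the proof of Theorem 3.2. The claim follows from $m\ge N$ and Lemma 3.4. □

Under its hypothesis, Theorem 3.6 matches Theorem 3.2 up to a constant factor and the additive term $O(\log t)$.

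The hypothesis cannot be dropped for $k=3$. Let $Z_E=\{(a,R-a,0)^\top:a=0,\dots,R\}$. Then $S=\{z\in\Omega:z_1+z_2<R\}$ and $|\Gamma|\ge Rt$. Consider the $R+1$ subproblems with $w=(0,0,1)^\top$ and $s=(0,0,v)^\top$, $v=0,\dots,R$. Their optimal values are at least $\rho R$, which proves that $S$ contains no feasible point. Another $R+1$ subproblems, with $s\in Z_E$, confirm that the points of $Z_E$ are feasible. A method that tries these subproblems first, and runs Algorithm 1 if they fail, is complete and needs only $2N$ subproblems on this instance.

### 3.3. Optimal trade-off in the worst case

Let $A\subset\mathbb R^d$ be a finite set whose coordinates are all less than $R+1$. A *local upper bound* of $A$ is a maximal point $u\in(-\infty,R+1]^d$ such that no point of $A$ is strictly smaller than $u$ in every coordinate. We use the following result of Kaplan et al. [10], see also [11, Section 5.1]: for fixed $d$, a set of $n\ge1$ points, no two of which agree in any coordinate, has $O(n^{\lfloor d/2\rfloor})$ local upper bounds.

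**Lemma 3.7.** *It holds that $|\Gamma|=O\big(\sum_{d=1}^kN^{\lfloor d/2\rfloor}t^{k-d}\big)$.*

**Proof.** Fix a set $I$ of $d\ge1$ indices, and fix values $p_j\in T$ for $j\notin I$. For each $d$ there are $\binom kd t^{k-d}$ such choices. We count the corners $p$ with these values and with $I(p)=I$. A subscript $I$ denotes restriction to the coordinates in $I$.

Let $A:=\{y_I: y\in Z_E,\ y_j\le p_j\text{ for all }j\notin I\}$. Perturb each coordinate of each point of $A$ by less than $\frac14$ so that no ties remain. Since $p\in S$, no perturbed point is strictly smaller than $p_I+\frac12\mathbf 1$. Hence the perturbed set has a local upper bound $u\ge p_I+\frac12\mathbf 1$.

For each $i\in I$, some point of $A$ lies below $p_I+e_i$. Its perturbation is strictly smaller than $u$ in all coordinates other than $i$. This forces $u_i<p_i+\frac54$. Thus $u$ determines $p$, and the number of these corners is $O(N^{\lfloor d/2\rfloor})$. □

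Let $M_k(N,R,\rho)$ be the least number $m$ such that some complete $\rho$-method solves at most $m$ subproblems on every instance with at most $N$ nondominated points.

**Theorem 3.8.** *Let $k\ge2$ be fixed. For all $\rho>0$, $R\ge1$ and $1\le N\le R+1$, and with $t$ as in (6),*

$$M_k(N,R,\rho)=\Theta\big(t^{k-1}+Nt^{k-2}+N^{\lfloor k/2\rfloor}t^{\,k\bmod2}\big).\tag{9}$$

*The upper bound is attained by Algorithm 1 and also holds for $N>R+1$.*

**Proof.** In Lemma 3.7, the term for $d=1$ is $t^{k-1}$. The term for an odd $d\ge3$ is at most the term for $d-1$. The terms for even $d$ form a geometric progression from $Nt^{k-2}$ to $N^{\lfloor k/2\rfloor}t^{\,k\bmod2}$. The upper bound now follows from Theorem 3.2.

For the lower bound, we apply Theorem 3.6 to suitable spaced sets. If $Z_E=\{e_1\}$, then all points of $\{0\}\times T^{k-1}$ are corners. This yields the term $t^{k-1}$, which suffices for $N<2k$.

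Let $N\ge2k$ and $n:=\lfloor N/k\rfloor-1$. Then $n\ge N/(3k)$ and $2n\le R$. Fix $\nu\in\{1,\dots,\lfloor k/2\rfloor\}$, and let $Z_E$ consist of the points

$$2a\,e_{2l-1}+2(n-a)\,e_{2l},\qquad a=0,\dots,n,\quad l=1,\dots,\nu .$$

These are at most $N$ pairwise incomparable points of $\Omega$. All their coordinates are even, so the set is spaced. Consider the points $p$ with $p_j\in T$ for $j>2\nu$ and

$$(p_{2l-1},p_{2l})=\big(2a_l+1,\ 2(n-a_l)-1\big),\qquad a_l\in\{0,\dots,n-1\},\quad l=1,\dots,\nu .$$

Each of them lies in $S$ and has $I(p)=\{1,\dots,2\nu\}$. Hence $|\Gamma|\ge n^\nu t^{k-2\nu}$. The choices $\nu=1$ and $\nu=\lfloor k/2\rfloor$ give the other two terms of (9). □

### 3.4. Parameter choice in practice

For $t=1$, formula (9) gives the known order $N^{\lfloor k/2\rfloor}$ of box algorithms [11]. Comparing the three terms of (9) with this order shows how far $\rho$ can be raised at the cost of only a constant factor.

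**Corollary 3.9.** *For $N\le R+1$, we have $M_k(N,R,\rho)=O(N^{\lfloor k/2\rfloor})$ if and only if $t$ satisfies the condition in Table 1.*

**Table 1.** Parameters that preserve the worst-case order $N^{\lfloor k/2\rfloor}$.

| Number of criteria | Condition | Possible choice of $\rho$ |
|---|---|---|
| $k=2$ | $t=O(N)$ | $N/R$ |
| $k\ge4$ even | $t=O(\sqrt N)$ | $\sqrt N/R$ |
| $k\ge3$ odd | $t=O(1)$ | $1/R$ |

In the bicriteria case, we may translate the ideal point to $0$ and let $R\geq 1$ be the larger of the two ranges of $Z_E$. By (1), the method of [6] needs $\rho=O(1/R)$ for its first box. Algorithm 1 can use $\rho=m/R$ for any $m\ge1$, without knowing $N$, and then solves $2N+O(m)$ subproblems.

With this normalization, the order $N+t$ is necessary for every bicriteria nondominated set, if the dominated points of $\Omega$ are feasible. To see this, assume by symmetry that $y,y'\in Z_E$ satisfy $y_1=0$ and $y'_1=R$. For each $v\in T\setminus\{R\}$, we have $(v,y_2)^\top\in D$ and $(v,y'_2)^\top\in S$, so the line $z_1=v$ contains a corner. Hence $|\Gamma|\ge t-1$, and Theorem 3.6 applies.

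Finally, Theorem 2.5 gives a rule that does not depend on the size of the objective values: any $\rho$ above the absolute optimality tolerance of the solver yields the complete nondominated set.

## 4. Conclusion

For integer-valued problems, the limit of order $1/R$ on the augmentation parameter results from the position of the reference point. We determined this limit exactly for reference points below the box to be searched, and we showed that it disappears when reference points are placed freely. For fixed $k$ and $N\le R+1$, the resulting number of subproblems has the best possible worst-case order among methods that only minimize $\rho$-admissible norms without added constraints. In particular, individual parameters $\rho_i$, as suggested in [6], cannot improve this order as long as the trade-off condition (3) is kept.

Our results concern the number of subproblems. We have not optimized the constants or measured running times, and the experiments in [6] indicate that modeling absolute values makes each subproblem more expensive. A computational comparison is therefore a natural next step. It also remains open whether some method is optimal for every nondominated set when $k\ge3$ and the spacing assumption is dropped.
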